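# On Semantic Generalization from Few Examples

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A user of a programming-by-examples system would like to enter a short list of examples after which further correct examples can do no harm. Haraguchi [1] gave this wish two meanings. In *syntactic* generalization the system keeps returning one correct program. In *semantic* generalization it may change its program, provided every program it returns is correct. He ended by asking whether any practical class separates the two.

For programs that always halt and can be effectively listed, some such list exists in both senses: the system returns the first listed program that fits. For these programs the question must therefore concern the *length* of the list, and this is the form in which we answer it. Throughout, the target is a program restricted to an arbitrary **finite set of inputs**. Examples come from that set, correctness is required only there, and the bounds must not depend on the set.

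Short lists of the semantic kind are the characteristic samples of Gold [2] and the teaching sets of Goldman and Mathias [3]. Restricted input sets are considered in [4]. Lists of the syntactic kind are equivalent to the stable sample compression schemes of [5,6]. For 0-1 valued classes of VC dimension $D$, the following is known.

- If no further examples may be added, sample compression of size $2^{O(D)}$ was obtained in [7], and of size nearly quadratic in $D$ in [8].
- For total functions on one finite domain, $O(D^2)$ examples suffice semantically [9,10], and there is a quadratic lower bound [11].
- Stable schemes can need size exponential in $D$, by a theorem of Wu [12].

These results do not tell us whether the semantic freedom helps on arbitrary input sets. We show that it helps exponentially for an everyday kind of program, and we find a limit to it.

**Theorem 1** concerns programs that use their numerical constants only in comparisons with numbers computed from the input. Let $\ell$ bound the number of constants, the number of comparisons, and the description length of the program without its constants. One machine semantically generalizes all such programs from $\ell^{O(1)}$ examples, however large the constants are.

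**Theorem 2** shows that syntactic generalization can need $2^{\Omega(\ell)}$ examples for the same programs. In particular, for decision trees with $s$ tests on $m$ numerical attributes, $(s\log 2m)^{O(1)}$ examples suffice semantically, while at least $\sqrt{m/2}-1$ are needed syntactically. We do not claim Theorem 2 as an improvement on [12]. We prove it because the separation needs a lower bound inside the scope of Theorem 1.

**Theorem 3** shows that even semantic generalization can need $2^{\Omega(D)}$ examples. This raises the quadratic lower bound to an exponential one, and strengthens Wu's theorem by removing the requirement of stability. Thus the compression of [8] cannot be made to tolerate additional correct examples at polynomial cost.

The lower bounds hold for non-computable systems, but they use extremely large numbers in the inputs. The upper bound has a large exponent and makes no claim about running time.

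Section 2 gives the definitions. Sections 3, 4 and 5 prove the three theorems in turn.

## 2. Locking sets and sketches

**Notation.** Inputs may be tuples or finite sets of natural numbers, suitably coded. A finite function is identified with its set of examples. Two functions are *compatible* if they agree wherever both are defined. Program $i$ computes $\phi_i$. As in [1], an APE machine is an effective map $M$ from finite sets of examples to programs. A *rule* is any map $H$, effective or not, from finite sets of examples to partial functions. A machine gives the rule $H(d)=\phi_{M(d)}$.

**Definition 1. (Locking sets)** A set $c\subseteq f$ is a *semantic locking set* of a finite function $f$ for $H$ if $H(d)\supseteq f$ whenever $c\subseteq d\subseteq f$. It is a *syntactic locking set* if, in addition, $H(d)=H(f)$ for all these $d$.

Haraguchi's syntactic condition asks for the same program, so it implies ours. Our lower bound therefore applies to it.

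**Definition 2. (Sketches)** A *sketch* is a total recursive function $\sigma(x;t)$ of an input $x$ and a tuple $t$ of natural constants, with the following property. From $x$ one can compute a finite set of *tests* "$y\le t_k$", with $y\in\mathbb N$, whose outcomes determine $\sigma(x;t)$. The set of tests does not depend on $t$.

A *language* is an effectively given sequence of nonempty finite sets $\Sigma_1,\Sigma_2,\ldots$ of sketches. We require that $|\Sigma_\ell|\le2^\ell$, and that each member of $\Sigma_\ell$ has $\ell$ constants, some possibly unused, and at most $\ell$ tests per input.

The *size* of a finite function $f$ is the least $\ell$ such that $f\subseteq\sigma(\cdot\,;t)$ for some $\sigma\in\Sigma_\ell$ and some $t$.

Apart from the way it reads its constants, a sketch may perform any computation and return any natural number. Decision trees with 0-1 leaves form a language in which a tree with $s$ tests on $m$ attributes has size $O(s\log 2m)$.

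The next proposition is the non-clashing criterion of [10], adapted to partial functions.

**Proposition 1.** Let $\mathcal C$ be a recursively enumerable class of finite functions, and let $c(f)\subseteq f$ be computable for $f\in\mathcal C$. Suppose that $f$ and $f'$ are compatible whenever $c(f)\cup c(f')\subseteq f\cap f'$. Then there is an APE machine for which $c(f)$ is a semantic locking set of every $f\in\mathcal C$.

*Proof.* On input $x$, the program $M(d)$ searches for $f'\in\mathcal C$ with $c(f')\subseteq d\subseteq f'$ and $x\in\operatorname{dom}f'$, and returns $f'(x)$. Suppose $c(f)\subseteq d\subseteq f$ and $x\in\operatorname{dom}f$. The search ends because $f$ qualifies, and any $f'$ that it finds is compatible with $f$. ∎

## 3. The class of programs that compare with constants

To each target we attach a probability distribution over programs, obtained as an equilibrium of a game. A few examples will certify the equilibrium, and any two distributions certified by common examples will predict nearly alike.

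Sampling an optimal strategy is an idea of [7]. Deriving uniqueness of an equilibrium from a monotonicity inequality goes back to work such as [13]. What we need is a bounded cost that has such an inequality without any scale on the number line. Part (2) of the first lemma supplies it. Its middle term is a Cramér–von Mises distance.

**Lemma 1.**

(1) For probability vectors $p,p'$ on a finite set $Z$,
$$\sum_z(p_z-p'_z)\bigl(\ln(1+|Z|p_z)-\ln(1+|Z|p'_z)\bigr)\ge\tfrac13\|p-p'\|_1^2 .$$

(2) Let $\psi(r)=3r-r^2$. For continuous, piecewise linear distribution functions $F,G$,
$$\int(\psi(F)-\psi(G))\,d(F-G)=\tfrac12\int(F-G)^2\,d(F+G)\ge\tfrac13\|F-G\|_\infty^3 .$$

*Proof.* (1) The term for $z$ is at least $(p_z-p'_z)^2/(1/|Z|+p_z+p'_z)$. The denominators sum to 3, so the Cauchy–Schwarz inequality applies.

(2) Put $Q=F-G$, which vanishes at both ends of the line. The first integral is $\int(3-F-G)\,d(Q^2/2)$, and integration by parts gives the equality. Since $d(F+G)\ge|dQ|$, the middle term is at least half the total variation of $Q^3/3$. That variation is at least $2\|Q\|_\infty^3/3$. ∎

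Fix $\ell$, and write $\Sigma=\Sigma_\ell$ and $V=\Sigma\times\mathbb N^\ell$. A *mixture* $\mu$ consists of probabilities $\mu(\sigma)$ on $\Sigma$, together with a finitely supported distribution $\mu_\sigma$ on $\mathbb N^\ell$ for every $\sigma$, including those of probability zero. It defines a random program $v=(\sigma,t)\in V$. For a function $\Psi$ on $V$, we write $\Psi(\mu)$ for its mean under $\mu$.

Let $U_1,\ldots,U_\ell$ be independent and uniform on $[0,1)$. Let $F_{\sigma k}$ be the distribution function of $t_k+U_k$ when $t$ is drawn from $\mu_\sigma$. For any $(\sigma,t)\in V$, define its random *$\mu$-ranks* by
$$r_k=F_{\sigma k}(t_k+U_k).$$
If $t$ is itself drawn from $\mu_\sigma$, each $r_k$ is uniform on $[0,1]$.

Put $L=100\ell$. Round each $Lr_k$ independently to a neighbouring integer $z_k$ with mean $Lr_k$. The *$\mu$-code* of $(\sigma,t)$ is the random element $(\sigma,z)$ of $Z=\Sigma\times\{0,\ldots,L\}^\ell$. Let $\tilde\mu$ be the distribution of the $\mu$-code of a program drawn from $\mu$. Set
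$$\eta=10^{-3},\quad h=\ln(1+|Z|),\quad b=hL\ell,\quad w_2=200b^3/\eta^2,\quad w_1=3\ell^2w_2^2/\eta,$$
and define the *cost*
$$\Psi_\mu(\sigma,t)=w_1\ln\bigl(1+|\Sigma|\mu(\sigma)\bigr)+w_2\,\mathbb E\sum_k\psi(r_k)+\mathbb E\ln\bigl(1+|Z|\tilde\mu(\sigma,z)\bigr).$$
Its values lie between $0$ and $B=(w_1+1)h+2\ell w_2$.

Averaged over the rounding, the last logarithm is $hL$-Lipschitz in each $r_k$. Since $\psi'\ge1$ on $[0,1]$ and $w_2\ge hL$, the cost is **nondecreasing in each $t_k$**.

**Lemma 2.** Suppose that
$$I:=\Psi_\mu(\mu)-\Psi_\mu(\nu)+\Psi_\nu(\nu)-\Psi_\nu(\mu)<2\eta .$$
Then on every input, the output distributions of $\mu$ and $\nu$ are within total variation distance $1/8$.

*Proof.* Let $G_{\sigma k}$ be the distribution functions belonging to $\nu$. Put $\Delta_\sigma=\max_k\|F_{\sigma k}-G_{\sigma k}\|_\infty$ and
$$A=\sum_\sigma|\mu(\sigma)-\nu(\sigma)|,\qquad \Delta=\sum_\sigma(\mu(\sigma)+\nu(\sigma))\Delta_\sigma,\qquad C=\|\tilde\mu-\tilde\nu\|_1 .$$
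Write $I=w_1I_1+w_2I_2+I_3$ according to the three terms of the cost. Lemma 1(1) gives $I_1\ge A^2/3$.

Next, $I_2$ is the sum over $\sigma$ and $k$ of the integral of $\psi(F_{\sigma k})-\psi(G_{\sigma k})$ against
$$\mu(\sigma)\,dF_{\sigma k}-\nu(\sigma)\,dG_{\sigma k}=\frac{\mu(\sigma)+\nu(\sigma)}2\,d(F_{\sigma k}-G_{\sigma k})+\frac{\mu(\sigma)-\nu(\sigma)}2\,d(F_{\sigma k}+G_{\sigma k}).$$
Apply Lemma 1(2) and Jensen's inequality to the first part, and use $0\le\psi\le2$ on the second. This gives $I_2\ge\Delta^3/24-2\ell A$.

In $I_3$, replace $\mu$-codes by $\nu$-codes for the programs drawn from $\nu$, and $\nu$-codes by $\mu$-codes for those drawn from $\mu$. By the Lipschitz bound this changes $I_3$ by at most $b\Delta$. The result is the sum in Lemma 1(1) for $\tilde\mu$ and $\tilde\nu$. Hence $I_3\ge C^2/3-b\Delta$.

The choice of weights gives
$$w_1A^2/3-2\ell w_2A\ge-\eta,\qquad w_2\Delta^3/24-2b\Delta\ge-\eta .$$
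For the second inequality, consider $\Delta\le\eta/(2b)$ and $\Delta>\eta/(2b)$ separately. Thus $I\ge C^2/3+b\Delta-2\eta$. It follows that $C<0.11$ and $\ell\Delta<0.004$.

Couple programs drawn from $\mu$ and $\nu$ so that their codes agree except with probability $C/2$. When the codes agree, the sketches are equal and corresponding ranks differ by at most $2/L$. A test "$y\le t_k$" then has the same outcome in both programs unless
$$|r_k-F_{\sigma k}(y)|\le 2/L+\Delta_\sigma ,$$
where $r_k$ is the rank of the program drawn from $\mu$. Given $\sigma$, this rank is uniform, and the given input has at most $\ell$ tests. The outputs therefore differ with probability at most $C/2+\ell(4/L+2\Delta)<1/8$. ∎

Let $f$ be any nonempty finite function, not necessarily of size $\ell$. For a list $c$ of examples of $f$, let $\operatorname{err}_c(v)$ be the fraction of them on which $v$ is wrong. Let $e(\mu,f)$ be the largest error probability of $\mu$ on a single example of $f$. Put $\lambda=10B$.

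Call $(\mu,c)$ a *certificate of level $\ell$* for $f$ if
$$\operatorname{err}_c(\mu)>e(\mu,f)-\eta, \tag{i}$$
$$\Psi_\mu(v)+\lambda\operatorname{err}_c(v)>\Psi_\mu(\mu)+\lambda e(\mu,f)-\eta\quad\text{for all }v\in V. \tag{ii}$$

**Lemma 3.** From $f$ and $\ell$ one can compute a certificate with $|c|=O(\ell^{44})$.

*Proof.* Let $N$ bound all numbers in the tests that members of $\Sigma$ make on $\operatorname{dom}f$. Replacing $t_k$ by $\min(t_k,N)$ changes no output on $\operatorname{dom}f$ and does not raise the cost. So it suffices to obtain (ii) on the finite set $V_N=\Sigma\times\{0,\ldots,N\}^\ell$.

Consider mixtures $\mu$ on $V_N$ and distributions $P$ on $f$, and put $\Xi(v)=\Psi_\mu(v)+\lambda\operatorname{err}_P(v)$. This depends continuously on $(\mu,P)$. By Kakutani's fixed point theorem, there is a pair such that:

- each $\mu_\sigma$ is supported on the minimizers of $\Xi(\sigma,\cdot)$;
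- the weights $\mu(\sigma)$ are supported on the sketches that minimize the $\mu_\sigma$-mean of $\Xi(\sigma,\cdot)$;
- $P$ is supported on the examples where $\mu$ errs most often.

Thus $\operatorname{err}_P(\mu)=e(\mu,f)$, and $\Xi(v)\ge\Xi(\mu)$ for all $v\in V_N$.

On $n$ inputs, the programs in $V$ have at most $2^\ell(n\ell+1)^\ell$ behaviours. Their error sets therefore have VC dimension $D=O(\ell\log2\ell)$. By the Vapnik–Chervonenkis theorem [14], some list $c$ of $O(D\varepsilon^{-2}\log(D/\varepsilon))$ examples approximates $P$ within $\varepsilon$ on all these sets. Taking $\varepsilon=\eta/(2\lambda)$ gives (i) and (ii). Up to logarithmic factors $\lambda=O(\ell^{21})$, so $|c|=O(\ell^{44})$.

The finitely many inequalities are strict, so they also hold for some rational mixture. They are then inequalities between computable reals, and a certificate within the size bound is found by search. ∎

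**Theorem 1.** For every language in the sense of Definition 2, there is one APE machine for which every finite function of size $\ell$ has a semantic locking set of $O(\ell^{45})$ examples. The implied constant is absolute.

*Proof.* Put $c(\emptyset)=\emptyset$. For nonempty $f$ of size $\ell$, let $c(f)$ collect the examples in the computed certificates of levels $1,\ldots,\ell$. The size of $f$ is computable, since each level can be checked on $V_N$. We verify the hypothesis of Proposition 1.

Suppose that $c(f)\cup c(f')\subseteq f\cap f'$, with both functions nonempty, and that $f'$ has the smaller size $\ell$. Let $(\mu,c)$ and $(\nu,c')$ be their certificates of level $\ell$. Write $e=e(\mu,f)$ and $e'=e(\nu,f')$.

Since $c\subseteq f'$, we have $\operatorname{err}_c(\nu)\le e'$. Averaging (ii) over $\nu$ gives
$$\Psi_\mu(\mu)-\Psi_\mu(\nu)<\lambda(e'-e)+\eta .$$
Adding the symmetric inequality gives $I<2\eta$, so Lemma 2 applies.

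Some $v\in V$ extends $f'$. Condition (ii) for $f'$ and this $v$ gives $\lambda e'<B+\eta$, whence $e'<1/9$. By (i) and Lemma 2,
$$e<\operatorname{err}_c(\nu)+1/8+\eta<1/4 .$$
At a common input $x$, the mixture $\mu$ therefore outputs $f(x)$ with probability above $3/4$. It also outputs $f'(x)$ with probability at least $8/9-1/8>1/2$. Hence $f(x)=f'(x)$. ∎

## 4. The class of programs with one test

We prove lower bounds for two classes of 0-1 valued finite functions.

- $\mathrm{ONE}(m)$ consists of the finite restrictions of the functions $x\mapsto[x_i\le t]$ on $\mathbb N^m$.
- $\mathrm{PAR}(q)$ consists of the finite restrictions of the functions $x\mapsto|\{y\in x:y\le t\}|\bmod2$, where $x$ is a set of at most $q$ natural numbers.

Both classes also make sense over $\mathbb Q$. An increasing bijection $\alpha$ of $\mathbb Q$ acts on examples through the numbers in their inputs, and preserves each class. We first use Ramsey's theorem to make a rule depend on order alone, as is done for private learning in [15].

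**Lemma 4.** Suppose that, for some rule, all members of one of these classes have semantic (respectively, syntactic) locking sets of size at most $K$. Then the same holds over $\mathbb Q$ for a 0-1 valued rule $H$ with $H(\alpha d)(\alpha x)=H(d)(x)$ for all $\alpha,d,x$.

Moreover, let $c,c'$ be locking sets of $f,f'$ for $H$, and suppose that $\alpha c'\subseteq f$ and $\alpha^{-1}c\subseteq f'$. Then $f$ and $\alpha f'$ are compatible. In the syntactic case, $H(f)=H(f')\circ\alpha^{-1}$.

*Proof.* On positive integers, membership in the class depends only on order type. Colour each $n$-set of positive integers by the table that records, for all $d$ and $x$ built from its elements, whether the given rule outputs 1. The table is read through the increasing enumeration of the set, so there are finitely many colours. Ramsey's theorem gives infinite sets $Y_1\supseteq Y_2\supseteq\cdots$ with $Y_n$ homogeneous for $n$-sets.

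If $(d,x)$ contains $n$ distinct rational numbers, define $H(d)(x)$ by embedding them increasingly in $Y_n$ and reading the table. This is well defined and invariant.

Given $f$, embed its numbers in $Y_n$ for a sufficiently large $n$, leaving room in every gap for the numbers of one more input. A locking set of the image pulls back to a locking set of $f$ for $H$.

Finally, $d=c\cup\alpha c'$ lies between $c$ and $f$, and also between $\alpha c'$ and $\alpha f'$. By invariance, $\alpha c'$ is a locking set of $\alpha f'$. Both assertions follow by considering $H(d)$. ∎

**Theorem 2.** For every rule, some member of $\mathrm{ONE}(m)$ has no syntactic locking set of size less than $\sqrt{m/2}-1$.

*Proof.* Suppose that size $K$ suffices, and take $H$ from Lemma 4. All coordinates below lie in one large bounded open interval. By placing the $m$ coordinates in disjoint copies of that interval, we may apply a separate increasing bijection to each coordinate.

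Consider a homogeneous system of at most $K$ linear equations with coefficients 0 and 1, in at most $mK$ unknowns. At most $K$ unknowns vanish on the whole solution space, and some integer solution is nonzero in all the others. There are finitely many such systems, so these solutions can be chosen with entries bounded in absolute value by an integer $\beta=\beta(m,K)\ge1$.

Put $E=4\beta(K+1)+1$ and choose $n>mE$. Let
$$T_i=\Bigl\{x\in\mathbb N^m:\ \sum_jx_j<(K+1)n,\ \ x_i<n\Bigr\}.$$
Let $f_i$ be 1 on $T_i$, and 0 at the points $\bar x=(2n-x_j)_j$ for $x\in T_i$. The test $x_i\le n$ computes $f_i$. Let $c_i$ be its locking set, and put $h_i=H(f_i)=H(c_i)$.

By invariance, $h_i$ is constant on each cell of the grid formed by the coordinates of $c_i$. Call $y$ a *break* in coordinate $j$ if, for some values of the other coordinates, $h_i$ is not locally constant in $x_j$ at $y$. Every break is a $j$-th coordinate of an input in $c_i$. Let $J_i$ be the set of coordinates with a break in $[E,2n-E]$.

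*First, $|J_i\setminus\{i\}|\le K$.* In each coordinate, take the values occurring in $c_i$ together with $0$ and $2n$. Group them into clusters by joining values at distance at most $4\beta$. Each cluster has diameter less than $E$. Call a cluster *free* if it is not in coordinate $i$ and contains neither $0$ nor $2n$.

Give each free cluster an unknown shift, and all other clusters shift zero. Require that, for each input in $c_i$, the shifts of its coordinates sum to zero. There is a solution bounded by $\beta$ that moves all but at most $K$ free clusters.

Let $\alpha$ translate the $\beta$-neighbourhood of each cluster by its shift. The gaps allow this to be extended increasingly. Both $\alpha$ and $\alpha^{-1}$ send the examples of $c_i$ into $f_i$: they preserve coordinate sums and coordinate $i$, and no value crosses $0$ or $2n$. By Lemma 4, $h_i=h_i\circ\alpha^{-1}$.

So $\alpha$ permutes the finitely many breaks in each coordinate, and being increasing it fixes them. Breaks therefore lie only in clusters of shift zero, which proves the claim.

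*Second, $i\in J_i$.* Otherwise put $x_j=n$ for $j\in J_i$ and $x_j=E$ for the other $j$. Then $x\in T_i$. We can change $x$ into $\bar x$ one coordinate at a time without meeting a break. Thus $h_i(x)=h_i(\bar x)$, although $f_i(x)\ne f_i(\bar x)$.

Now each point of $T_i$ has at most $K$ coordinates that are at least $n$. Hence $c_i\subseteq f_j$ for all but at most $K^2$ indices $j$. If $j\ne i$, $c_i\subseteq f_j$ and $c_j\subseteq f_i$, then $h_i=h_j$ by Lemma 4, and so $j\in J_i$ and $i\in J_j$. Counting pairs gives
$$\binom m2\le mK^2+mK/2 .$$
Therefore $m\le2(K+1)^2$. ∎

Taking $m=2^\ell$ gives the exponential separation from Theorem 1. Since every class of trees with at most $s\ge1$ tests contains $\mathrm{ONE}(m)$, it also gives the statement about decision trees in Section 1.

## 5. The class of programs with one constant and many tests

Theorem 1 is logarithmic in the number of sketches but polynomial in the number of tests. We now show that the latter dependence is necessary, even though the VC dimension is only logarithmic in the number of tests.

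Identify an example for $\mathrm{PAR}(q)$ with the set $E\subseteq\mathbb Q$ of constants $t$ that it **excludes**. This is a union of intervals, closed on the left and open on the right, with at most $q$ boundary points. Every such set arises. Its complement is the same input with the opposite output.

We shall measure such sets block by block, using
$$G(p)=p-p^2/2,\qquad g(p)=\min\{G(p),3/8\}\qquad(0\le p\le1).$$
The function $g$ is nondecreasing, equals $G$ for $p\le1/2$, and satisfies $3p/8\le g(p)\le p$.

The next lemma rearranges one block. The rearrangement is violent enough to carry a small set onto the complement of a small set, yet on average it makes no given set more expensive.

**Lemma 5.** Let $k$ be sufficiently large, and put $R=k^{18}$ and $\gamma=k^{-65}$. Let $n$ be sufficiently large in terms of $k$, and call the multiples of $1/n$ *grid points*. Let $E_1,\ldots,E_k\subseteq[0,1)$ each have at most $R$ boundary points in $(0,1)$, all on the grid.

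Then there are a set $\Gamma$ of *active* indices and a random increasing bijection $\alpha$ of $[0,1)\cap\mathbb Q$ with the following properties.

1. All the sets $\alpha^{\pm1}E_e$ have their boundary points on the grid.
2. For each value of $\alpha$ there is a set $X$ such that both $X$ and $\alpha^{-1}([0,1)\setminus X)$ have length at most $3/k^2$ and at most $R$ boundary points in $(0,1)$, all on the grid.
3. If $e\notin\Gamma$, then always $g(|\alpha^{\pm1}E_e|)\le g(|E_e|)$.
4. If $e\in\Gamma$, then $\mathbb E\,g(|\alpha^{\pm1}E_e|)\le g(|E_e|)-\gamma$ for each sign.

*Proof.* Put $\rho=k^{-4}$, $\theta=k^{-37}$, $\Lambda=8/\rho^2$, $J=kR+1$ and $p_e=|E_e|$. Below, $o(1)$ refers to $n\to\infty$ with $k$ fixed, uniformly in the sets.

*Step 1: the admissible points.* Let $W_i=[i\rho,1-i\rho]$. As $i$ increases, a length $|E_e\cap W_i|$ exceeding $\theta$ can halve only $O(\log k)$ times. So there is $i<k^2$ such that, with $W=W_i$ and $W'=W_{i+1}$, every $e$ satisfies
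$$|E_e\cap W|\le\theta\qquad\text{or}\qquad|E_e\cap W'|\ge|E_e\cap W|/2 .$$
Call $E_e$ *thin* in the first case. Let $\Gamma$ consist of those $e$ for which $E_e$ is not thin and $p_e<1/2$.

The boundary points cut $W$ into at most $J$ pieces. Discard the pieces that lie in a thin set. In each remaining piece keep the longest closed interval, if any, whose ends are multiples of $2/n$ at distance more than $(J+1)/n$ from the ends of the piece. Let $A$ be the union of the kept intervals. Then $|W\setminus A|\le2k\theta$. The multiples of $2/n$ in $A$ are called *admissible*.

*Step 2: the moves.* A *subdivision* is an increasing sequence of at most $R/3$ admissible points whose span contains $W'$. Given a subdivision, let $\alpha$ be the identity outside its span.

Consider a cell $[z,z']$ between consecutive points, and measure in grid units. Let $a_1<\cdots<a_j$ be the boundary points inside it. Define a piecewise linear map fixing $z$ and $z'$ by
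$$z+i\mapsto a_i,\qquad z+j+1\mapsto z'-j-1,\qquad a_i\mapsto z'-j-1+i\qquad(1\le i\le j).$$
It is increasing because $z$ and $z'$ are admissible. It stretches the first piece of the cell over all but $j$ units, and gives every other piece one unit. Its inverse does the same for the last piece. Independently in each cell, let $\alpha$ be this map or its inverse, with equal probabilities.

Property 1 is clear. For property 2, put into $X$ everything outside the span. In each cell, add $[z'-j-1,z')$ if the map was chosen, and $[z,z+j+1)$ if its inverse was chosen. The parts outside the span have total length at most $2/k^2$, and all other contributions are $o(1)$.

A thin set contains no admissible point, so none of its pieces grows. A set with $p_e\ge1/2$ already has the largest value of $g$. This proves property 3.

Up to $o(1)$, each of $|\alpha E_e|$ and $|\alpha^{-1}E_e|$ is distributed as the following random number $p'_e$. Start with the length of $E_e$ outside the span. For each cell, choose one of its ends at random, and add the length of the cell if that end is in $E_e$.

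*Step 3: reduction to one inequality.* Assume that $\Gamma$ is nonempty, since otherwise any subdivision will do. Fix weights $\lambda_e\ge0$ on $\Gamma$ with $\sum_e\lambda_e|E_e\cap W|=1$. We shall find a subdivision, possibly random, with
$$S:=\sum_{e\in\Gamma}\lambda_e\bigl(\mathbb E\,g(p'_e)-g(p_e)\bigr)\le-2k^{-28}. \tag{1}$$
There are finitely many subdivisions. The minimax theorem then gives one random subdivision for which every $e\in\Gamma$ satisfies
$$\mathbb E\,g(p'_e)-g(p_e)\le-2k^{-28}|E_e\cap W|\le-2\gamma .$$
This implies property 4.

Let $u=\sum_e\lambda_e(1-p_e)1_{E_e}$. Then $u\ge0$, $\int_Wu\le1$ and $\int_{W'}u\ge1/4$. For a subdivision with span $[a,b]$, let $\mathcal T$ be the trapezoid sum of $u$ at its points. Since $g\le G$, with equality at each $p_e$ for $e\in\Gamma$,
$$S\le\mathbb E\,\mathcal T-\int_a^bu-\frac12\sum_e\lambda_e\,\mathbb E(p'_e-p_e)^2 . \tag{2}$$

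*Step 4: a convex minorant.* Let $a$ minimize $u(z)+\Lambda z$ on $A$, and let $b$ minimize $u(z)-\Lambda z$ on $A$. They are a left end and a right end of kept intervals.

If $a>\min W+\rho$, then $u>\Lambda\rho/2$ on the part of $A$ within $\rho/2$ of $\min W$. That part has length above $\rho/4$, contradicting $\int_Wu\le1$. The same argument applies to $b$, so $[a,b]\supseteq W'$.

Let $A'=A\cap[a,b]$, and let $h$ be the greatest convex function on $[a,b]$ with $h\le u$ on $A'$. It is polygonal. Its vertices, including $a$ and $b$, are admissible points at which $h=u$. By the choice of $a$ and $b$, its slopes lie in $[-\Lambda,\Lambda]$. Also $\min h\le2$, so $0\le h\le2\Lambda$. Put
$$u_1=\int_{A'}u,\qquad u_0=\int_{[a,b]\setminus A'}u,\qquad\text{so that }u_0+u_1\ge1/4 .$$

Let $\omega_I$ be the oscillation of $h$ on a kept interval $I\subseteq[a,b]$, and let $\Omega=\sum_I\omega_I$. On $I$, the function $u-h$ is concave and nonnegative, so its integral is at least $|I|\omega_I/2\ge\omega_I^2/(2\Lambda)$. Since $k\theta\Lambda=8k^{-28}$, we obtain
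$$\int_a^bh\le u_1-\frac{\Omega^2}{2\Lambda J}+O(k^{-28}),\qquad\max h-\min h\le\Omega+O(k^{-28}). \tag{3}$$

*Case 1: $\Omega>1/256$.* Put $\delta=20/R$. Select the following vertices of $h$:

- $a$ and $b$;
- both ends of an edge over each multiple of $\delta$ in $[a,b]$;
- a vertex with a supporting line of slope $\xi$, for each multiple $\xi$ of $\delta\Lambda$ in $[-\Lambda,\Lambda]$.

These are at most $R/3$ points. Each resulting cell either carries a single edge, or has length at most $\delta$ and slope variation at most $\delta\Lambda$. Hence $\mathcal T\le\int_a^bh+\delta^2\Lambda$. Here $\delta^2\Lambda=O(k^{-28})$ and $\Lambda J=O(k^{27})$. By (2) and (3), $S\le-\kappa k^{-27}+O(k^{-28})$ for an absolute constant $\kappa>0$. This gives (1).

*Case 2: $\Omega\le1/256$.* Use the three points $a,y,b$, where $y$ is uniform among the admissible points strictly between $a$ and $b$. We have $(b-a)\,\mathbb Eu(y)\le u_1+O(k\theta)$, and $u(a),u(b)\le\max h$. So (3) gives
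$$\mathbb E\,\mathcal T\le u_1+\Omega+O(k^{-28}).$$

Let $\pi_e=\Pr[y\in E_e]$. Then $\pi_e\le2/3$ and $\sum_e\lambda_e\pi_e\ge u_1-o(1)$. With probability $1/4$ both cells choose the end $y$, and therefore
$$\mathbb E(p'_e-p_e)^2\ge\tfrac14(b-a)^2\pi_e(1-\pi_e)\ge\pi_e/16 .$$
Now (2) gives
$$S\le\Omega-u_0-u_1/32+O(k^{-28})\le-1/256+O(k^{-28}),$$
and (1) follows. ∎

**Theorem 3.** For all sufficiently large $q$ and every rule, some member of $\mathrm{PAR}(q)$ has no semantic locking set of size at most $q^{1/160}$. The class has VC dimension $D=\Theta(\log q)$, so this bound is $2^{\Omega(D)}$.

*Proof.* On $D$ inputs there are at most $Dq+1$ behaviours, so $D=O(\log q)$. The inputs that read off the first $\lfloor\log_2q\rfloor$ binary digits of $t<q$ give the reverse bound.

Put $k=\lfloor q^{1/152}\rfloor$. Suppose that locking sets of size at most $k/2$ always exist, and take the invariant rule of Lemma 4. With $R,\gamma,n$ as in Lemma 5, set
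$$T=4k/\gamma^2,\qquad B=kT,\qquad m=15kB .$$
Divide $[0,mn)$ into $m$ blocks of length $n$. Let $p_j(E)$ be the fraction of block $j$ covered by $E$.

Call $E$ *cheap* if its boundary points are integers in $[0,mn]$, at most $R$ of them lie inside each block, and
$$\sum_jg(p_j(E))\le B .$$
A cheap set has at most $m(R+1)+1\le k^{152}$ boundary points, so it is an example. For an integer $t\in[0,mn)$, let $f_t$ consist of all cheap sets that avoid $t$. This is a finite function computed with the constant $t$. Let $c_t$ be its locking set.

A cheap set contains at most a fraction $8B/(3m)$ of the integers in $[0,mn)$. The union of $c_t$ therefore contains less than a tenth of them. By random choice, there are $t,t'$ in different blocks such that every set in $c=c_t\cup c_{t'}$ avoids both.

Apply Lemma 5 in each block to the at most $k$ sets of $c$. *Freeze* the blocks of $t$ and $t'$. As long as some set is active in at least one but fewer than $T$ unfrozen blocks, freeze those blocks too. Each set causes this at most once, so at most $kT+2$ blocks are frozen.

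Let $\alpha$ be the identity on frozen blocks and outside $[0,mn)$. In the other blocks, choose it independently by Lemma 5.

A set of $c$ is now active in no unfrozen block, or in at least $T$ of them. In the first case its sum $\sum_jg(p_j)$ cannot increase. In the second case, Chebyshev's inequality shows that the sum increases under $\alpha$ with probability at most $1/(\gamma^2T)=1/(4k)$, and likewise under $\alpha^{-1}$.

So we can fix $\alpha$ for which all the sets $\alpha^{\pm1}E$ with $E\in c$ are cheap. They still avoid $t$ and $t'$. Thus $\alpha c_{t'}\subseteq f_t$ and $\alpha^{-1}c_t\subseteq f_{t'}$, and by Lemma 4, $f_t$ and $\alpha f_{t'}$ are compatible.

Let $X$ be the union of the block of $t'$ and the sets given by property 2 in the unfrozen blocks. For both $X$ and $\alpha^{-1}(\mathbb Q\setminus X)$, the sum $\sum_jg(p_j)$ is at most
$$\tfrac38(kT+2)+3m/k^2\le B .$$
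Both sets are therefore cheap. The first avoids $t$, and the second avoids $t'$. Hence $X\in f_t$ and $\mathbb Q\setminus X\in\alpha f_{t'}$. These two examples give opposite outputs to one input, a contradiction.

Since $k/2\ge q^{1/160}$ for large $q$, the theorem follows. ∎

## 6. Conclusion

Measured by the number of examples needed on arbitrary finite input sets, a practical class does separate Haraguchi's two notions, and the gap is exponential. The table collects the worst-case sizes of locking sets.

| Class | Semantic | Syntactic |
|---|---|---|
| Programs of size $\ell$ in a language (Definition 2) | $\ell^{O(1)}$ | can be $2^{\Omega(\ell)}$ |
| Trees with at most $s$ tests on $m$ attributes | $(s\log2m)^{O(1)}$ | at least $\sqrt{m/2}-1$ |
| $\mathrm{PAR}(q)$ for large $q$, of VC dimension $\Theta(\log q)$ | between $q^{1/160}$ and $q^{O(1)}$ | at least $q^{1/160}$ |

Large numbers are unavoidable in both lower bounds. If the constants are at most $N$, the halving algorithm, run each time on the first misclassified example, gives syntactic locking sets of size $O(\ell\log(N+2))$. Theorem 1 removes the dependence on $N$, and Theorem 2 shows that a syntactic machine cannot do so at polynomial cost.

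We have not treated infinite input sets, or Haraguchi's question in its purely qualitative form. We also leave open whether Theorem 1 extends to programs that do arithmetic on their constants, and whether its machine can be made efficient for decision trees.

## REFERENCES

[1] M. Haraguchi, On semantic generalization of examples, RIMS Kôkyûroku, 363 (1979), 278–291.

[2] E.M. Gold, Complexity of automaton identification from given data, Information and Control, 37 (1978), 302–320.

[3] S.A. Goldman and H.D. Mathias, Teaching a smarter learner, J. Comput. System Sci., 52 (1996), 255–267.

[4] H. Papazov and N. Flammarion, Learning algorithms in the limit, COLT (2025), arXiv:2506.15543.

[5] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, COLT (2020).

[6] S. Hanneke and A. Kontorovich, Stable sample compression schemes: new applications and an optimal SVM margin bound, ALT (2021), arXiv:2011.04586.

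[7] S. Moran and A. Yehudayoff, Sample compression schemes for VC classes, JACM, 63 (2016), Article 21.

[8] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M.K. Warmuth, Near-quadratic sample compression for all VC classes, arXiv:2611.25011 (2026).

[9] L. Hu, R. Wu, T. Li, and L. Wang, Quadratic upper bound for recursive teaching dimension of finite VC classes, COLT (2017).

[10] D. Kirkpatrick, H.U. Simon, and S. Zilles, Optimal collusion-free teaching, ALT (2019).

[11] Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression, arXiv:2612.21318 (2026).

[12] Wu (2026), Theorem 1, as reported in: Proper sample compression requires exponential size, arXiv:2612.44200.

[13] J.B. Rosen, Existence and uniqueness of equilibrium points for concave N-person games, Econometrica, 33 (1965), 520–534.

[14] V.N. Vapnik and A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl., 16 (1971), 264–280.

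[15] N. Alon, R. Livni, M. Malliaris, and S. Moran, Private PAC learning implies finite Littlestone dimension, STOC (2019).
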